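# Monte Carlo methods for optimal design in rough random media: the exact convergence exponent in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Monte Carlo approximations of nonconvex stochastic programs in which the decision enters the coefficient of a linear elliptic Dirichlet problem on a cube. The data are bounded, Lipschitz in the design, and merely measurable in space and in the random parameter. The coefficient is symmetric with ellipticity contrast $\kappa$. For designs that are piecewise constant on a grid of width $h$, we prove that the mean error of $n$ samples, uniformly over all designs, is at most $C\exp(C(\log\log(n/h))^2)\,n^{-\beta}$. Here $\beta=1-2/q$, and $q\in(2,4]$ is any exponent for which Meyers' gradient estimate holds. In the plane, for $n^{-A}\le h\le n^{-1/2}/12$ with $A$ fixed, the worst-case error is $n^{-\min\{1/2,\,1/\sqrt\kappa\}+o(1)}$, and no method using $n$ scenarios has a better exponent.

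## 1. Introduction

Monte Carlo sampling is a standard way of making PDE constrained optimization under uncertainty computable. For linear-quadratic elliptic control problems, Römisch–Surowiec 21, 23 obtained the rate $n^{-1/2}$ and a central limit theorem by estimating the minimal information distance between the true and the empirical measure. Their control acts on the right-hand side, and their data depend smoothly on finitely many random parameters. Other rates rest on strong convexity (Milz 23), or on covering numbers of the image of the feasible set under a compact operator (Milz–Ulbrich 22, Milz–Walter 24). Consistency for general problems is studied in Chen–Royset 21.

In optimal design the decision enters the principal part of the operator; see Alphonse–Kunštek–Vrdoljak 26 for a recent treatment with random loads. The problem is then nonconvex in general, and fine structures of the design interact with those of the medium. On a grid of width $h$ in $\mathbb R^m$, finite-dimensional theory (Shapiro 03) gives an error of order $(h^{-m}\log n/n)^{1/2}$. This says nothing once there are more cells than samples.

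Here we show that the rate is governed by the higher integrability of gradients. We work on a cube, with bounded data that are Lipschitz in the design and a symmetric coefficient of contrast $\kappa$. Nothing is assumed about the dimension of the random parameter or the regularity of the medium.

- If Meyers' estimate holds in $L^q$, $2<q\le4$, the error is $n^{-(1-2/q)}$, up to a factor that is quasi-polynomial in $\log(n/h)$ (Theorem 8). The bound extends to sets of designs with any positive Sobolev regularity (Corollary 9).
- For $m\ge2$ and $h\le n^{-1/2}/12$, no method has a worst-case error of smaller order than $n^{-1/\sqrt\kappa}$ (Theorem 10).
- In the plane the two exponents meet, by Astala's theorem. For polynomially fine grids the optimal exponent is $\min\{1/2,1/\sqrt\kappa\}$. Thus the classical exponent $1/2$ persists up to contrast $4$ and is lost beyond it.

The proof uses the coarse-graining of rough operators of Målqvist–Peterseim 14 and Owhadi 17, and Maurey's sampling argument (Pisier 81) in the maximum norm, as in Zhang 02. The new step is a self-improving inequality for the metric entropy of the coarse-grained operators (Proposition 5). The lower bound is built from the radial solution of Meyers 63.

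## 2. Optimal design under uncertainty

Let $D=(0,1)^m$, $m\ge2$, and $V=H_0^1(D)$. Let $\mathbb P$ be a Borel probability measure on a metric space $\Xi$. A design is a measurable map $z:D\to[0,1]^N$. For $h\in2^{-\mathbb N}$, let $Z_h$ be the set of designs that are constant on the dyadic cubes of side $h$.

The data are measurable functions $b(x,t,\xi)$, $g(x,t,\xi)$ and $\varphi(x,u,t,\xi)$, where $t\in[0,1]^N$ and $u\in\mathbb R$. We assume:

**(A1)** $b$ is a symmetric matrix with eigenvalues in $[\gamma,L]$, where $0<\gamma<L$. We put $\kappa=L/\gamma$.

**(A2)** $|g|\le M$ and $|\varphi|\le M$. The functions $b$ and $g$ are $M$-Lipschitz in $t$, and $\varphi$ is $M$-Lipschitz in $(u,t)$.

The state $u=u(z,\xi)\in V$ solves
$$a(u,v):=\int_D b(x,z(x),\xi)\nabla u\cdot\nabla v\,dx=\int_D g(x,z(x),\xi)\,v\,dx\qquad(v\in V).$$

**Stochastic optimal design problem.** For a nonempty set $Z_{\rm ad}$ of designs, find
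$$v(\mathbb P)=\inf_{z\in Z_{\rm ad}}F_{\mathbb P}(z),\qquad F_{\mathbb P}(z)=\int_\Xi f(z,\xi)\,d\mathbb P(\xi),$$
where
$$f(z,\xi)=\int_D\varphi\big(x,u(z,\xi)(x),z(x),\xi\big)\,dx .$$

The states are uniformly bounded by Stampacchia's estimate, so (A2) is needed only on a bounded range of $u$. The compliance $\varphi=gu$ and the tracking functional $\varphi=\frac12(u-\tilde u)^2+\frac\alpha2|t|^2$ with bounded $\tilde u$ are therefore included. The set $Z_{\rm ad}$ may encode volume or integrality constraints.

We reflect $u$ and $g$ oddly across the faces of $D$, reflect $z$ evenly, and conjugate $b$ with the reflections. After rescaling, $u$ is the mean-zero solution of a problem of the same type on the torus $\mathbb T=\mathbb R^m/\mathbb Z^m$. We use this form in Sections 3–5.

Call $q\in(2,4]$ *admissible* if there is a constant $C_q$ such that
$$\operatorname{div}(b\nabla u-G)=0\ \text{ on }\mathbb T,\quad u\in H^1(\mathbb T)\quad\Longrightarrow\quad\|\nabla u\|_q\le C_q\|G\|_q \tag{1}$$
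for every measurable field $b$ satisfying (A1). Throughout, $\beta=1-2/q\in(0,\frac12]$.

**Proposition 1** (Meyers 63, Astala 94, Leonetti–Nesi 97, Astala–Iwaniec–Saksman 01). *There is $c_m>0$ such that $q\in(2,4]$ is admissible if $\beta<c_m\kappa^{-1/2}$. If $m=2$, it is admissible if $\beta<\kappa^{-1/2}$.*

*Proof.* We recall how this form follows from known results. Scale so that $L=1/\gamma=K=\sqrt\kappa$. Put $\sigma=b\nabla u-G$ and $\mu=(I-b)(I+b)^{-1}$. Then $|\mu|\le k:=\frac{K-1}{K+1}\le e^{-2/K}$ and
$$\nabla u-\sigma=\mu(\nabla u+\sigma)+(I+\mu)G. \tag{2}$$

Let $\Gamma$ be the orthogonal projection onto gradients. The operator $2\Gamma-I$ maps $\nabla u-\sigma$ to $\nabla u+\sigma$. It is isometric on $L^2$ and bounded on $L^4$, so its norm on $L^q$ is at most $C_m^{2\beta}$. If $kC_m^{2\beta}<1$, then (2) gives a fixed point equation for $\nabla u+\sigma$ that is contractive in both $L^2$ and $L^q$. This proves the first claim.

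For $m=2$, extend periodically and write $\sigma=(\partial_2w,-\partial_1w)$. By (2), $\phi=u+iw$ satisfies $|\bar\partial\phi|\le k|\partial\phi|+|G|$. Normalize $\phi$ to have mean zero on a period cell, and multiply it by a cutoff that equals one there. By the energy estimate and Sobolev's inequality, the product $\phi_0$ satisfies $\bar\partial\phi_0=\mu_0\partial\phi_0+G_0$, where $\mu_0$ and $G_0$ have compact support, $|\mu_0|\le k$ and $\|G_0\|_q\le C\|G\|_q$.

Let $\mathcal S$ be the Beurling transform. The theorem of Astala–Iwaniec–Saksman states that $I-\mu_0\mathcal S$ is invertible on $L^q(\mathbb C)$ for $1+k<q<1+1/k$, with a bound depending only on $k$ and $q$. The $L^q$ solution of $(I-\mu_0\mathcal S)\omega=G_0$ has compact support, so it is the $L^2$ solution $\bar\partial\phi_0$. Finally, $q<1+1/k$ means $\beta<1/K$. ∎

From now on $q$ is admissible. The constants $c,C>0$ depend only on $m,N,\gamma,L,M,q$ and may change from line to line.

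## 3. Quantitative stability

We write $\mathbb Qf=\int f\,d\mathbb Q$. As in Hoffhues–Römisch–Surowiec 21, we use the minimal information distance
$$d_{\rm mi}(\mathbb Q,\mathbb P)=\sup_{z\in Z_{\rm ad}}|\mathbb Qf(z,\cdot)-\mathbb Pf(z,\cdot)| .$$
The definition gives $|v(\mathbb Q)-v(\mathbb P)|\le d_{\rm mi}(\mathbb Q,\mathbb P)$. Moreover, every $\varepsilon$-optimal design for $\mathbb Q$ is $(\varepsilon+2d_{\rm mi}(\mathbb Q,\mathbb P))$-optimal for $\mathbb P$.

**Lemma 2.** *For all designs $z,z'$ and all $\xi$, we have $|f(z,\xi)-f(z',\xi)|\le C\|z-z'\|_1^{\beta/2}$.*

*Proof.* On $\mathbb T$ the load has mean zero and is the divergence of a field bounded in $L^q$. Hence $\|\nabla u\|_q\le C$ by (1). Since $\frac12=\frac1q+\frac\beta2$, the energy estimate gives
$$\|\nabla(u-u')\|_2\le C\|b-b'\|_{2/\beta}\|\nabla u\|_q+C\|g-g'\|_2 .$$
Now use (A2). ∎

In particular, suprema over designs can be taken over countable sets and are measurable.

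## 4. Properties of the states

Fix a coefficient $b$ on $\mathbb T$. Let $X_j$ be the space of functions that are constant on the dyadic cubes of side $\ell_j=2^{-j}$, and let $\Pi_j$ be the $L^2$ projection onto $X_j$. For cubes $Q,Q'$ of level $j$, let $d(Q,Q')$ be the maximum-norm distance of their centres divided by $\ell_j$. Let $\chi_Q\in C_c^\infty(Q)$ have mean one on $Q$, with $|\nabla\chi_Q|\le C/\ell_j$.

For $v\in X_j$, let $E_jv$ minimize $a(u,u)$ subject to $\Pi_ju=v$. Put
$$S_j(v,w)=a(E_jv,E_jw),\qquad\|v\|_{(j)}=S_j(v,v)^{1/2},\qquad P_j=\Pi_{j+1}E_j .$$
The function $E_jv$ is $a$-orthogonal to $\ker\Pi_j$. Consequently $E_j=E_{j+1}P_j$ and $\|P_jv\|_{(j+1)}=\|v\|_{(j)}$.

The projection $\Pi_j$ is contractive in $L^p$ and commutes with grid translations. Therefore
$$\|v(\cdot+y)-v\|_p\le|y|\,\|\nabla u\|_p\qquad(v=\Pi_ju,\ y\in\ell_j\mathbb Z^m). \tag{3}$$
The functions $\chi_Q$ and Poincaré's inequality give, for $v\in X_j$ and $j_0\le j$,
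$$\|v\|_{(j)}\le C\ell_j^{-1}\|v\|_2,\qquad\text{and}\qquad\|v\|_2\le C\ell_{j_0}\|v\|_{(j)}\ \text{ if }\Pi_{j_0}v=0 . \tag{4}$$

Let $\Theta_j=\Pi_{j+1}-\Pi_j$, with range $W_j$. We identify forms with operators through the $L^2$ product. By (4), the operator $T_j=\Theta_jS_{j+1}|_{W_j}$ has its spectrum in $[c\ell_j^{-2},C\ell_j^{-2}]$. For $v\in X_j$,
$$P_jv=v-T_j^{-1}\Theta_jS_{j+1}v,\qquad\|\Theta_jS_{j+1}v\|_2\le C\ell_j^{-1}\|v\|_{(j+1)},\qquad\|v\|_{(j+1)}\le C\|v\|_{(j)} . \tag{5}$$
The last inequality follows from (4), since $v=P_jv-\Theta_jE_jv$ and $\|\Theta_jE_jv\|_2\le C\ell_j\|v\|_{(j)}$.

Every symmetric form $\rho$ on $X_j$ with $\rho(1,\cdot)=0$ can be written as
$$\rho(v,w)=-\tfrac12\sum_{Q,Q'}\rho(1_Q,1_{Q'})(v_Q-v_{Q'})(w_Q-w_{Q'}). \tag{6}$$
Thus $S_j$ is determined by its *conductances*
$$c_j(Q,Q')=-\ell_j^{2-m}S_j(1_Q,1_{Q'})\qquad(Q\ne Q').$$

**Lemma 3.** *Let $\ell=\ell_j$ and $\psi_Q=E_j1_Q$.*

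1. *We have $\|\nabla\psi_Q\|_{L^2(Q')}+\ell^{-1}\|\psi_Q\|_{L^2(Q')}\le C\ell^{m/2-1}e^{-cd(Q,Q')}$ and $|c_j(Q,Q')|\le Ce^{-cd(Q,Q')}$.*
2. *We have $\|\nabla\psi_Q\|_q\le C\ell^{m/q-1}$.*
3. *If two coefficients agree on all cubes $Q''$ with $d(Q,Q'')\le k$, their conductances $c_j(Q,Q')$ differ by at most $Ce^{-ck}$.*
4. *The conductances of $b^\tau=(1-\tau)\gamma I+\tau b$ extend holomorphically to the $\frac1{2\kappa}$-neighbourhood of $[0,1]$, where they are bounded by $C$.*

*Proof.* (1) This is the known localization argument (Målqvist–Peterseim 14, Owhadi 17). Let $e_k$ be the integral of $|\nabla\psi_Q|^2$ over the cubes with $d(Q,\cdot)>k$. Comparison with $\chi_Q$ bounds the total energy by $C\ell^{m-2}$.

Take $\eta$ with $|\nabla\eta|\le C/\ell$, equal to $0$ where $d\le k$ and to $1$ where $d>k+1$. Test with
$$\eta\psi_Q-\sum_{Q'}(\Pi_j(\eta\psi_Q))_{Q'}\,\chi_{Q'}\in\ker\Pi_j .$$
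As $\psi_Q$ has mean zero on each $Q'\ne Q$, the sum is supported in the layer $d=k+1$. Poincaré's inequality on that layer gives $e_{k+1}\le C(e_k-e_{k+1})$, so $e_k$ decays geometrically. The remaining bounds follow from Poincaré's inequality and $S_j(1_Q,1_{Q'})=a(\psi_Q,\chi_{Q'})$.

(2) For $\phi\in H^1(\mathbb T)$,
$$a(\psi_Q,\phi)=\ell^{m-2}\sum_{Q'\ne Q}c_j(Q,Q')\big((\Pi_j\phi)_Q-(\Pi_j\phi)_{Q'}\big).$$
By (3) and part 1, this is at most $C\ell^{m/q-1}\|\nabla\phi\|_{q/(q-1)}$ in absolute value. Apply the Hahn–Banach theorem and (1).

(3) Orthogonality gives $S_j(v,w)-S_j'(v,w)=\int(b-b')\nabla E_jv\cdot\nabla E_j'w$. Now use part 1.

(4) In this neighbourhood the real part of $b^\tau$ is at least $\gamma/2$. Apply the Lax–Milgram theorem to $\psi_Q-\chi_Q\in\ker\Pi_j$, and use $c_j(Q,Q')=-\ell^{2-m}a(\psi_Q,\chi_{Q'})$. ∎

## 5. Monte Carlo approximations

Let $\mathbb P_n$ be the empirical measure of independent samples $\xi_1,\dots,\xi_n$ from $\mathbb P$. In this section the sample is fixed and arbitrary.

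Put $J=\lceil\log_2(n/h)\rceil+J_0$, where $J_0$ is a sufficiently large constant. Let $Z$ be the set of designs in $Z_h$ with values in $2^{-2J}\mathbb Z^N$. We write $A\lesssim B$ for $A\le J^CB$, and $\mathcal J$ stands for a factor of the form $J^{C\log J}$.

All objects of Section 4 now depend on $(z,\xi_i)$. For a real quantity $A(z,\xi_i)$, consider the set
$$\{(A(z,\xi_i))_{i\le n}:z\in Z\}\subset\mathbb R^n .$$
Its *entropy* $H(\delta;A)$ is the logarithm of the least number of maximum-norm balls of radius $\delta$ that cover it. A function $A(z,\xi_i,\iota)$ of a further variable $\iota$ is called *$r$-local* if, for each fixed $\iota$, this set has at most $e^r$ elements. We put
$$H(\delta)=1+\max_{j\le J,\ Q\neq Q'}H\big(\delta;c_j(Q,Q')\big).$$

**Lemma 4.** *Let $\mathcal I$ be a finite set with the uniform probability measure, $1<s\le2$ and $\alpha\ge\varepsilon>0$. Let $A$ be $r$-local on $\mathcal I$. Suppose that for every $(z,i)$ we have $A=A'+A''$ with $\|A'\|_{L^s(\mathcal I)}\le\alpha$ and $\|A''\|_{L^1(\mathcal I)}\le\varepsilon$. Then the mean $\bar A$ of $A$ over $\mathcal I$ satisfies*
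$$H(3\varepsilon;\bar A)\le C(\alpha/\varepsilon)^{s/(s-1)}\log(4n)\,(r+\log|\mathcal I|).$$

*Proof.* Let $\lambda=\varepsilon(\alpha/\varepsilon)^{s/(s-1)}$, so that $\alpha^s\lambda^{1-s}=\varepsilon$. Let $A_\lambda$ be $A$ clipped to $[-\lambda,\lambda]$. Then $\|A-A_\lambda\|_1\le2\varepsilon$ and $\|A_\lambda\|_2^2\le3\lambda\varepsilon$.

Fix $z$ and draw $p=\lceil8(\lambda/\varepsilon)\log(4n)\rceil$ independent points of $\mathcal I$. By Bernstein's inequality and a union bound, with positive probability the sample mean of $A_\lambda$ is within $\varepsilon$ of its mean for all $i\le n$. As $z$ and the points vary, the vector of sample means takes at most $(|\mathcal I|e^r)^p$ values. ∎

### Rounded operators

Fix $k=CJ$ with $C$ large. By Lemma 3(3), every conductance of level $J$ satisfies
$$H(2^{-2J};c_J(Q,Q'))\lesssim1, \tag{7}$$
because only $Ck^m$ cells matter and each carries at most $2^{CJ}$ design values.

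Let $2^{-J}\le\delta\le J^{-C_0}$, with $C_0$ large. For each conductance, replace the vector $(c_j(Q,Q')(z,\xi_i))_i$ by a nearest centre of a fixed optimal cover. Use radius $\delta$ for $j<J$ and radius $2^{-2J}$ for $j=J$. If $d(Q,Q')>k$, replace it by zero instead. Formula (6) then defines symmetric forms $\tilde S_j$ that vanish on constants. By (3) and Lemma 3(1),
$$|(\tilde S_j-S_j)(v,w)|\lesssim\delta\,\|v\|_{(j)}\|w\|_{(j)},\qquad\text{with $\delta^2$ in place of $\delta$ for }j=J. \tag{8}$$

Let $\tilde T_j=\Theta_j\tilde S_{j+1}|_{W_j}$ and $\omega=c\ell_j^2$, with $c$ small. Put
$$\tilde R_j=\omega\sum_{l<k}(I-\omega\tilde T_j)^l,\qquad\tilde P_jv=v-\tilde R_j\Theta_j\tilde S_{j+1}v .$$
Then $\tilde P_j1=1$ and $\Pi_j\tilde P_j=I$. By (4), (5), (8) and the spectral bounds for $T_j$,
$$\|\tilde R_j-T_j^{-1}\|\lesssim\delta\ell_j^2,\qquad\|(\tilde P_j-P_j)v\|_{(j+1)}\lesssim\delta\|v\|_{(j)}. \tag{9}$$
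These operators couple only cubes at distance at most $Ck^2\ell_j$. Each of their matrix entries is determined by the rounded conductances within that distance.

For $v\in X_{j_0}$ and $j_0\le j\le J$, put
$$v_j=P_{j-1}\cdots P_{j_0}v=\Pi_jE_{j_0}v,\qquad\tilde v_j=\tilde P_{j-1}\cdots\tilde P_{j_0}v .$$
The operators $P_j$ preserve the energy, so the errors in (9) add up over at most $J$ levels. For $C_0$ large this gives
$$\|\tilde v_j-v_j\|_{(j)}\lesssim\delta\|v\|_{(j_0)},\qquad\Pi_{j_0}(\tilde v_j-v_j)=0 . \tag{10}$$

Now let $v=1_{Q_0}$. The ranges $Ck^2\ell_j$ form a geometric sequence, so $\tilde v_j$ is supported within distance $J^C\ell_{j_0}$ of $Q_0$. For the same reason, the value of $\tilde v_j$ on a given cube depends on at most $J^C$ rounded conductances, whose positions do not depend on $z$. Hence $\tilde v_j$ is $J^CH(\delta)$-local.

### Entropy estimates

**Proposition 5.** *There is $B=J^{C}$ such that*
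$$H(B\delta^2)\le B\,\delta^{-1/\beta}H(\delta)\qquad(2^{-J}\le\delta\le1/B).$$

*Proof.* Consider $c_{j_0}(Q_0,Q_0')$. Put $v=1_{Q_0}$, $w=1_{Q_0'}$ and $\ell=\ell_{j_0}$, so that $\|v\|_{(j_0)}$ and $\|w\|_{(j_0)}$ are at most $C\ell^{m/2-1}$. By (10) and orthogonality,
$$S_J(\tilde v_J,\tilde w_J)=S_{j_0}(v,w)+S_J(\tilde v_J-v_J,\tilde w_J-w_J).$$
Introduce the defect forms $\rho_j=\tilde S_{j+1}(\tilde P_j\,\cdot,\tilde P_j\,\cdot)-\tilde S_j$ on $X_j$. Telescoping, (8) for $j=J$, and (10) give
$$\ell^{2-m}\Big|S_{j_0}(v,w)-\tilde S_{j_0}(v,w)-\sum_{j=j_0}^{J-1}\rho_j(\tilde v_j,\tilde w_j)\Big|\lesssim\delta^2 . \tag{11}$$
The vector $(\tilde S_{j_0}(v,w))_{i\le n}$ takes at most $\exp(J^CH(\delta))$ values. It remains to treat the sum.

The form $\rho_j$ is symmetric, vanishes on constants, and has range at most $J^C\ell_j$. Its entries are $J^CH(\delta)$-local. Since $S_{j+1}(P_j\cdot,P_j\cdot)=S_j$, estimates (8) and (9) yield
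$$|\rho_j(1_Q,1_{Q'})|\lesssim\delta\ell_j^{m-2}.$$

Let $\mathcal I$ be the set of pairs $(Q,Q')$ of level $j$, equal pairs included, that lie within $J^C\ell_j$ of each other and within $J^C\ell$ of $Q_0$. Then $(\ell/\ell_j)^m\le|\mathcal I|\lesssim(\ell/\ell_j)^m$. For $y\in X_j$ put $\partial y(Q,Q')=(\ell/\ell_j)(y_Q-y_{Q'})$. By (6), the quantity $\ell^{2-m}\rho_j(\tilde v_j,\tilde w_j)$ is the mean over $\mathcal I$ of
$$A=\varrho\;\partial\tilde v_j\;\partial\tilde w_j,\qquad\varrho(Q,Q')=-\tfrac12|\mathcal I|\,\ell^{-m}\ell_j^2\,\rho_j(1_Q,1_{Q'}).$$
Here $|\varrho|\lesssim\delta$, and $A$ is $J^CH(\delta)$-local.

By (3), we have $\|\partial\Pi_j\phi\|_{L^p(\mathcal I)}\lesssim\ell^{1-m/p}\|\nabla\phi\|_p$ for $p=2$ and $p=q$. Lemma 3(2) and (10) therefore give
$$\|\partial v_j\|_{L^q(\mathcal I)}\lesssim1,\qquad\|\partial(\tilde v_j-v_j)\|_{L^2(\mathcal I)}\lesssim\delta,$$
and likewise for $w$. So $A'=\varrho\,\partial v_j\,\partial w_j$ and $A''=A-A'$ satisfy
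$$\|A'\|_{L^{q/2}(\mathcal I)}\lesssim\delta,\qquad\|A''\|_{L^1(\mathcal I)}\lesssim\delta^2 .$$

Apply Lemma 4 with $s=q/2$, for which $s/(s-1)=1/\beta$, and with $\alpha/\varepsilon=1/\delta$. It bounds the entropy of the $j$-th term, at radius $J^C\delta^2$, by $J^C\delta^{-1/\beta}H(\delta)$. Radii and entropies add over the at most $J$ terms in (11). ∎

**Proposition 6.** *We have $H(\delta)\le\mathcal J\delta^{-1/\beta}$ for $2^{-J}\le\delta\le1$.*

*Proof.* Let $\delta_*=B^{-2}$. By monotonicity of $H$, we may assume $\delta<\delta_*$. Define $\delta_l$ by $B\delta_l=(B\delta)^{2^{-l}}$, and let $\nu$ be the first index with $\delta_\nu\ge\delta_*$. Then $\delta_{l-1}=B\delta_l^2$, $\delta_l<1/B$ and $\prod_{l=1}^\nu\delta_l\ge B^{-\nu}\delta$. Proposition 5 gives
$$H(\delta)\le B^{\nu(1+1/\beta)}\delta^{-1/\beta}H(\delta_*). \tag{12}$$
We always have $\nu\le C\log J$. If $\delta$ is a fixed negative power of $J$, then $\nu\le C$.

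It remains to show $H(\delta_*)\le\mathcal J$, which we do by continuation in the contrast. The coefficients $b^\tau$, $0\le\tau\le1$, satisfy (A1) and (A2) with the same constants. Hence (12) holds for their entropies $H^\tau$. Put
$$\bar H(\tau)=\sup_{0\le\tau'\le\tau}H^{\tau'}(\delta_*).$$
By Lemma 3(4), conductances are $C$-Lipschitz in $\tau$. At $\tau=0$ they do not depend on $z$. So $\bar H(\tau)=1$ for $\tau\le c\delta_*$.

Let $\tau\le\frac12$, and let $\eta$ be a negative power of $J$ to be fixed below. Cover a given conductance with radius $\eta$ at each of $\lceil1/\eta\rceil+1$ equally spaced points of $[0,\tau]$. By (12), this divides $Z$ into at most $\exp(J^C\bar H(\tau))$ classes.

For two designs in one class and each $i$, the difference $\phi$ of the conductances satisfies $|\phi|\le C\eta$ on $[0,\tau]$. The function $\zeta\mapsto\phi(\tau\zeta)$ is holomorphic and bounded by $C$ on the $\frac1{2\kappa}$-neighbourhood of $[0,2]$. The two-constants theorem gives $|\phi|\le C\eta^\theta$ on $[0,2\tau]$, where $\theta>0$ depends only on $\kappa$.

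Fix $\eta$ so that $C\eta^\theta\le\delta_*$. For large $J_0$ we have $\eta\ge2^{-J}$, as (12) requires. We obtain $\bar H(2\tau)\le J^C\bar H(\tau)$. Starting from a dyadic $\tau$ of order $\delta_*$, we reach $\tau=1$ after $C\log J$ doublings. ∎

**Proposition 7.** *For $2^{-J}\le\delta\le1$ there are functions $u^\delta(z,\xi_i)\in X_J$ that are $\mathcal J\delta^{-1/\beta}$-local in $x$ and satisfy*
$$\|u(z,\xi_i)-u^\delta(z,\xi_i)\|_2\lesssim\delta\qquad(z\in Z,\ i\le n).$$

*Proof.* If $\delta>J^{-C_0}$, take $u^\delta=0$. Otherwise replace the load by $\Pi_Jg$, which changes $u$ by at most $C2^{-J}$ in $H^1$. The load is then $CJ$-local. Define $g_j\in X_j$ by $(g_j,v)=(g,E_jv)$. Lemma 3(1) gives $|g_j|\le C$.

*Step 1: entropy of the loads.* Fix a cube $Q$ of level $j$, and put $\ell=\ell_j$ and $v=1_Q$. Then $g_j(Q)=\ell^{-m}(g,v_J)$.

Let $v^\nu$ be the function $\tilde v_J$ built with accuracy $2^\nu\delta$, for those $\nu\ge0$ with $2^\nu\delta\le J^{-C_0}$. Let the next member of the sequence be zero. All $v^\nu$ are supported in a fixed neighbourhood of $Q$ of volume $\lesssim\ell^m$. By Lemma 3(1), we may choose it so that the $L^1$ norm of $v_J$ outside it is at most $2^{-J}\ell^m$. Estimates (4) and (10) give
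$$\|v_J-v^0\|_1\lesssim\delta\ell^m,\qquad\|v^\nu-v^{\nu+1}\|_2\lesssim2^\nu\delta\,\ell^{m/2}.$$

Apply Lemma 4 with $s=2$ and $\varepsilon=\delta$ to $\ell^{-m}(g,v^\nu-v^{\nu+1})$, written as a mean over the cubes of level $J$ in this neighbourhood. By Proposition 6 and $1/\beta\ge2$, its entropy at radius $3\delta$ is at most
$$\mathcal J\,4^\nu(2^\nu\delta)^{-1/\beta}\le\mathcal J\delta^{-1/\beta}.$$
Summing over $\nu$, we obtain $\mathcal J\delta^{-1/\beta}$-local functions $\tilde g_j\in X_j$ with $|\tilde g_j-g_j|\lesssim\delta$.

*Step 2: reconstruction.* The averages $u_j=\Pi_ju$ satisfy $S_ju_j=g_j$ and $\|u_j\|_{(j)}\le C$. Hence $u_0=0$ and
$$u_{j+1}=P_ju_j+T_j^{-1}\Theta_jg_{j+1}.$$
Define $\tilde u_0=0$ and $\tilde u_{j+1}=\tilde P_j\tilde u_j+\tilde R_j\Theta_j\tilde g_{j+1}$. By (4) and (9), the errors add up as in (10), so $\|\tilde u_J-u_J\|_{(J)}\lesssim\delta$. Both functions have mean zero, and $\|u-u_J\|_2\le C2^{-J}$. Therefore $\|u-\tilde u_J\|_2\lesssim\delta$.

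Each value of $\tilde u_J$ depends on at most $J^C$ rounded conductances and loads. Take $u^\delta=\tilde u_J$. ∎

## 6. Main result

**Theorem 8.** *Let $D=(0,1)^m$, assume (A1) and (A2), and let $q\in(2,4]$ be admissible. Put $\beta=1-2/q$. Then for every $\mathbb P$, every $h$, every $Z_{\rm ad}\subset Z_h$ and every $n\ge3$,*
$$\mathbb E\big[d_{\rm mi}(\mathbb P_n,\mathbb P)\big]\le C\exp\big(C(\log\log(n/h))^2\big)\,n^{-\beta}.$$
*The same bound holds for $\mathbb E|v(\mathbb P_n)-v(\mathbb P)|$ and for the mean optimality gap of empirical minimizers. If $m=2$, one may take $\beta=\frac12$ for $\kappa<4$, and any $\beta<\kappa^{-1/2}$ for $\kappa\ge4$.*

*Proof.* Rounding a design to $Z$ changes $f$ by at most $C2^{-J\beta}\le Cn^{-\beta}$, by Lemma 2. By symmetrization (van der Vaart–Wellner 96, Lemma 2.3.1), it suffices to bound
$$\mathbb E_\epsilon\max_{z\in Z}\Big|\frac1n\sum_{i=1}^n\epsilon_if(z,\xi_i)\Big|$$
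for a fixed sample and independent random signs $\epsilon_i$.

Let $\delta_\nu=2^{-\nu}$ for $0\le\nu\le\bar\nu=\lceil\beta\log_2n\rceil$. Put
$$\varphi_\nu(x)=\varphi\big(x,u^{\delta_\nu}(x),z(x),\xi_i\big),\qquad A_0=\varphi_0,\qquad A_\nu=\varphi_\nu-\varphi_{\nu-1}.$$
By Proposition 7, we have $|f-\int_D\varphi_{\bar\nu}|\lesssim n^{-\beta}$ and $\|A_\nu\|_2\lesssim\delta_\nu$. Moreover, $A_\nu$ is $r_\nu$-local with $r_\nu=\mathcal J\delta_\nu^{-1/\beta}$.

For each $x$, let $U_\nu(x)$ be the maximum of $|\epsilon\cdot y|/|y|$ over the at most $e^{r_\nu}$ nonzero vectors $y=(A_\nu(z,\xi_i,x))_i$. Hoeffding's inequality gives $\mathbb E_\epsilon U_\nu(x)^2\le Cr_\nu$. By the Cauchy–Schwarz inequality,
$$\mathbb E_\epsilon\max_{z\in Z}\Big|\frac1n\sum_i\epsilon_i\int_DA_\nu\,dx\Big|\le\frac{\mathbb E_\epsilon\|U_\nu\|_2}{n}\max_{z\in Z}\Big(\sum_i\|A_\nu(z,\xi_i,\cdot)\|_2^2\Big)^{1/2}\le\mathcal J\,\delta_\nu^{1-\frac1{2\beta}}n^{-1/2}.$$
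As $\beta\le\frac12$ and $\delta_\nu\ge n^{-\beta}/2$, the right-hand side is at most $\mathcal Jn^{-\beta}$. Summation over $\nu$ proves the first estimate. The other claims follow from Section 3 and Proposition 1. ∎

By the bounded differences inequality, $d_{\rm mi}(\mathbb P_n,\mathbb P)$ exceeds its mean by more than $M\sqrt{2\log(1/p)/n}$ with probability at most $p$. So Theorem 8 also gives nonasymptotic confidence bounds for $v(\mathbb P)$.

The next result treats infinite-dimensional feasible sets. It also treats stationary points, which are what nonconvex solvers compute.

**Corollary 9.** *Assume (A1) and (A2), and let $q$ be admissible.*

1. *Suppose that there are $\sigma,C'>0$ such that, for every $h$, each $z\in Z_{\rm ad}$ is within $C'h^\sigma$ of $Z_h$ in $L^1$. This holds for bounded sets in $BV$ or $W^{\sigma,1}$, $0<\sigma<1$. Then $\mathbb E[d_{\rm mi}(\mathbb P_n,\mathbb P)]\le n^{-\beta+o(1)}$, uniformly in $\mathbb P$, however small $\sigma$ is.*
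2. *Let $Z_{\rm ad}$ be convex and let $b,g$ be affine in $t$. Let $\varphi$ be, on the range of the states, a quadratic polynomial in $(u,t)$ with coefficients bounded by $M$. Then the derivative information distance*
$$d_{\rm di}(\mathbb Q,\mathbb P)=\sup_{z,z'\in Z_{\rm ad}}\big|(F_{\mathbb Q}'(z)-F_{\mathbb P}'(z))(z'-z)\big|$$
*obeys the bounds of Theorem 8 and of part 1, under their respective assumptions on $Z_{\rm ad}$.*

*Proof.* (1) Combine Lemma 2 with Theorem 8, taking $h$ of order $n^{-2/\sigma}$.

(2) By the Lax–Milgram theorem, $\phi(\tau)=(F_{\mathbb P_n}-F_{\mathbb P})(z+\tau(z'-z))$ is holomorphic and bounded by $C$ on a fixed neighbourhood of $[0,1]$. So it is approximated in $C^1[0,1]$, to within $1/n$, by a polynomial of degree $C\log n$. Markov's inequality for polynomials gives
$$|\phi'(0)|\le C(\log n)^2\big(d_{\rm mi}(\mathbb P_n,\mathbb P)+1/n\big).\qquad∎$$

## 7. Illustrating example

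In the following example each scenario focuses the field on one of about $n$ small tubes. The energy in that tube is of order $n^{-1/\sqrt\kappa}$, and the best material there is unknown until the scenario has been seen.

**Theorem 10.** *Let $m\ge2$ and $\kappa>1$. There are $M,c>0$, depending only on $m$ and $\kappa$, with the following property. For every $n$ there are a finite set $\Xi$ and data satisfying (A1) and (A2), with $N=1$ and $L=1/\gamma=\sqrt\kappa$, such that for $Z_{\rm ad}=Z_h$ with any $h\le n^{-1/2}/12$:*

1. *For every possibly randomized rule $\hat z$ that computes a design from $n$ samples, there is a $\mathbb P$ with $\mathbb E[F_{\mathbb P}(\hat z)]-v(\mathbb P)\ge c\,n^{-1/\sqrt\kappa}$.*
2. *There is a $\mathbb P$ with $v(\mathbb P)-\mathbb E[v(\mathbb P_n)]\ge c\,n^{-1/\sqrt\kappa}$.*

*The objective can be chosen as the compliance, or as a tracking functional with a scenario-dependent target.*

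*Proof.* Put $K=\sqrt\kappa$, $\vartheta=1/K$ and $R=\frac18$. Let $h_0\le\frac18$ be the largest dyadic number with $N_0:=(4h_0)^{-2}\ge2n$. Then $N_0\le8n$ and $h_0\ge n^{-1/2}/12$. Let $y_1,\dots,y_{N_0}$ be the centres of the squares of side $h_0$ that tile $(\frac38,\frac58)^2$, and put $r=h_0/2$.

*Step 1: focusing media.* On $\mathbb R^2$ define
$$\phi(y)=y^{(1)}\Big(\min\big\{1,\max\{|y|,r\}/R\big\}\Big)^{\vartheta-1},$$
where $y^{(1)}$ is the first coordinate. For $r<|y|<R$, let $b_0(y)$ have radial eigenvalue $K$ and tangential eigenvalue $1/K$. Elsewhere let $b_0=I$. Then $\operatorname{div}(b_0\nabla\phi)=0$. Indeed, in the annulus this is the identity $K\vartheta^2=1/K$, and the fluxes match on both circles because $K\vartheta=1$.

Write $x=(x',x'')$ with $x'\in\mathbb R^2$. Take $\eta_1\in C_c^\infty((0,1)^2)$ equal to one near $[\frac14,\frac34]^2$. Take $\eta_2\in C_c^\infty((0,1)^{m-2})$ with $\|\eta_2\|_2=1$, and $\eta_2=1$ if $m=2$. Put
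$$b_\nu=\operatorname{diag}\big(b_0(x'-y_\nu),I\big),\qquad u_\nu=\eta_1(x')\eta_2(x'')\phi(x'-y_\nu),\qquad g_\nu=-\operatorname{div}(b_\nu\nabla u_\nu).$$
The loads $g_\nu$ are uniformly bounded, since $\phi$ is bounded uniformly in $r$, and since $\phi$ is affine and $b_\nu=I$ where $\nabla\eta_1\ne0$.

The tubes $D_\nu=\{x\in D:|x'-y_\nu|<r\}$ are disjoint, and $b_\nu=I$ on $D_\nu$. The energy
$$e:=\int_{D_\nu}|\nabla u_\nu|^2\,dx\ge\pi r^2(r/R)^{2\vartheta-2}\ge c\,n^{-\vartheta}$$
does not depend on $\nu$.

*Step 2: the design problem.* Let $\Xi=\{1,\dots,N_0\}\times\{\pm1\}$ and $\varepsilon=\min\{1-\vartheta,1/(40K^2)\}$. For $\xi=(\nu,s)$ take $g=g_\nu$ and
$$b(x,t,\xi)=b_\nu(x)+\varepsilon s(2t-1)1_{D_\nu}(x)\,I .$$
This satisfies (A1).

The energy estimate for $w=u(z,\xi)-u_\nu$ gives $\|w\|_2\le\|\nabla w\|_2\le K\varepsilon\sqrt e$. Testing the two state equations with each other's solutions gives
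$$(g_\nu,w)=-\varepsilon s\int_{D_\nu}(2z-1)\nabla u_\nu\cdot\nabla(u_\nu+w)\,dx .$$

The compliance equals $(g_\nu,u_\nu)+(g_\nu,w)$. The tracking functional with target $u_\nu-g_\nu$ and $\alpha=0$ equals $\frac12\|g_\nu\|_2^2+(g_\nu,w)+\frac12\|w\|_2^2$. In both cases there are constants $f_\nu$ such that
$$\big|f(z,(\nu,s))-f_\nu+\varepsilon e\,s\,\zeta_\nu(z)\big|\le\frac{\varepsilon e}{20},\qquad\zeta_\nu(z)=\frac1e\int_{D_\nu}(2z-1)|\nabla u_\nu|^2dx . \tag{13}$$
Here $|\zeta_\nu|\le1$, and every sign vector $(\zeta_\nu)_\nu$ is realized by a design in $Z_{h_0}\subset Z_h$. Let $\bar f$ be the average of the $f_\nu$.

*Step 3: proof of part 1.* For $\omega\in\{\pm1\}^{N_0}$, let $\mathbb P^\omega$ be uniform on the points $(\nu,\omega_\nu)$. By (13), $v(\mathbb P^\omega)\le\bar f-\frac{19}{20}\varepsilon e$.

Choose $\omega$ uniformly at random. If $\nu$ is not observed, changing $\omega_\nu$ does not change $\hat z$. Therefore
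$$\mathbb E\,\frac1{N_0}\sum_\nu\omega_\nu\zeta_\nu(\hat z)\le\frac n{N_0}\le\frac12 .$$
By (13), $\mathbb E[F_{\mathbb P^\omega}(\hat z)]\ge\bar f-\frac{11}{20}\varepsilon e$. So for some $\omega$ the mean optimality gap is at least $\frac25\varepsilon e$.

*Step 4: proof of part 2.* Let $\mathbb P$ be uniform on $\Xi$. Then $v(\mathbb P)\ge\bar f-\frac1{20}\varepsilon e$.

Given the sample, choose each $\zeta_\nu$ to be the sign of the sum of the signs observed at $\nu$. The expected fraction of samples whose index occurs only once is $(1-1/N_0)^{n-1}\ge\frac12$. Hence $\mathbb E[v(\mathbb P_n)]\le\bar f-\frac9{20}\varepsilon e$. ∎

**Remark.** Step 3 uses only that at most $n$ of the signs $\omega_\nu$ are seen. We may regard $\nu$ as the random parameter, with known uniform law, and $\omega$ as part of the coefficient. The bound then applies to every method that inspects the data at $n$ parameter values, including quasi-Monte Carlo and adaptive rules.

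The classical two-point lower bound $c\,n^{-1/2}$ also holds in our class: take $\varphi=\xi t$, where $\xi=\pm1$ has mean $\pm\frac14n^{-1/2}$. Together with Theorems 8 and 10, this determines the planar rate.

**Corollary 11.** *Let $m=2$ and $L=1/\gamma=\sqrt\kappa>1$, and let $M$ be sufficiently large. Let $Z_{\rm ad}=Z_h$ with $n^{-A}\le h\le n^{-1/2}/12$ for a fixed $A>\frac12$. Then the minimax mean optimality gap from $n$ samples, over all data satisfying (A1), (A2) and all $\mathbb P$, is*
$$n^{-\min\{1/2,\ 1/\sqrt\kappa\}+o(1)}.$$
*Minimizers of the Monte Carlo approximation attain this rate.*

## 8. Conclusions and future work

- For polynomially fine planar grids, an accuracy $\varepsilon$ costs $\varepsilon^{-\max\{2,\sqrt\kappa\}+o(1)}$ scenarios in the worst case. Particular random field models may admit better rates.
- For $m\ge3$, the optimal exponent lies between $\min\{\frac12,c_m\kappa^{-1/2}\}$ and $\min\{\frac12,\kappa^{-1/2}\}$. We have not determined it exactly. By Theorem 8, every improvement of Meyers' exponent in the range $q\le4$ improves the Monte Carlo bound.
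- We have not removed the quasi-polylogarithmic factor in Theorem 8. In particular, we do not obtain a Donsker theorem for $\kappa<4$.
- The state equation is scalar and is solved exactly here. Finite element states, elasticity and general domains remain to be treated.
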